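# Rates of convergence of the exponential penalty algorithm for degenerate polynomial programs

Claude

*Autonomous unpublished manuscript*

The algorithm of Allran and Johnsen minimises $f(x)+\sum\exp[T_i g_i(x)]$ as the $T_i$ tend to $-\infty$. We study its global minima when the constraints $g_i\geqslant0$ are polynomials of degree at most $d$ in $N$ variables and $f$ is locally Lipschitz with bounded level sets. The minima tend to the optimal value exactly when some solution is a limit of strictly feasible points. The error is then $O((\log\tau/\tau)^{1/L})$, where $\tau=\min|T_i|$ and $L=d(2d-1)^{N-1}$. If $f$ is also a polynomial of degree at most $d$, the distance from the minimisers to the solution set obeys the same bound. No convexity, uniqueness or further constraint qualification is needed, and $L$ cannot be taken below $d^N$. We also show that the minimisers approach the solution set in every feasible convex program with coercive objective if and only if the ratios of the $T_i$ stay bounded.

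Allran and Johnsen (1970) introduced an exponential penalty with a separate parameter for each constraint. Their main theorem asserts that the penalised minima converge to the optimal value, provided the feasible set has an interior and each penalised minimum is unique. A corollary gives convergence of the minimisers when the solution is unique. Their calculation of the order of convergence requires Lagrange multipliers and independent constraint gradients.

Murphy (1974) extended the convergence theory to a class of exponential penalties. Rates and asymptotics have been studied for regular problems (Nguyen and Strodiot, 1979; Cominetti and Dussault, 1994) and for linear and convex ones (Cominetti and San Martín, 1994; Alvarez, 2000). Basu and Mohammad-Nezhad (2025) give an effective rate for bounded central paths of the logarithmic barrier in polynomial programming. We know of no explicit rate for an exponential penalty on degenerate non-convex problems.

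The closest general tools are effective Łojasiewicz inequalities. Kollár (1999) obtained an exponent of order $d^N$ at an isolated zero. For arbitrary solution sets, the error bounds of Li, Mordukhovich and Pham (2015) have an exponent that grows exponentially with the number of constraints, and those of Basu and Mohammad-Nezhad (2024) have exponent $d^{O(N^2)}$. Such bounds concern points that violate the constraints. The minimisers studied here are strictly feasible, and what matters is how deep inside the feasible set one can get near a solution. The curve selection lemma of Basu and Roy (2022) gives a curve of degree $O(d)^{4N+3}$ leading inside.

Two exponents govern the algorithm. The first, $\alpha$, measures the cost of tightening the constraints. The second, $\gamma$, converts an error in value into a distance. Each can be as small as $d^{-N}$, so estimating them separately cannot give more than $d^{-2N}$ for the minimisers. Our main step, Lemma 4, shows that their *product* is at least $1/L$.

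The use of the faces of a cube, and the numbers $e_k$ below, come from Kollár (1999), who credits the cube to Gwoździewicz. Deforming a critical point system and counting its solutions is also the method of Jeronimo, Perrucci and Tsigaridas (2013).

## Description of the algorithm

Problem G is to minimise $f(x)$, $x\in E^N$, subject to $g_i(x)\geqslant0$ for $i=1,\dots,m$. Its feasible set is $D$ and its optimal value is $f_0$. Given numbers $t_{in}=-T_{in}>0$, put

$$F_n(x)=f(x)+\Sigma(n,x),\qquad \Sigma(n,x)=\sum_{i=1}^m\exp[-t_{in}g_i(x)],$$

$$\tau_n=\min_i t_{in},\qquad \delta_n=(\log\tau_n)/\tau_n .$$

Fix a closed set $X\supset D$. Let $x_n^*$ be any global minimiser of $F_n$ on $X$, and write $F_n^*=F_n(x_n^*)$. The choice $X=D$ gives the minimum constructed by Allran and Johnsen. Distances are measured in the maximum norm. Define

$$\psi=\min_i g_i,\qquad \Omega=\{x\mid\psi(x)>0\},\qquad Y=\{x\in\overline\Omega\mid f(x)=f_0\}.$$

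Thus $Y$ consists of the solutions that are limits of strictly feasible points. The condition $Y\neq\emptyset$ is familiar from barrier methods (Fiacco and McCormick, 1968).

An interior for $D$ is not a substitute for this condition, so the original theorem needs a correction. Take $f=2x^2$ and $g=x^2(x-1)$. Then $D=\{0\}\cup[1,\infty)$ and $f_0=0$, but every $F_n$ has its unique global minimum at $0$, with value $1$.

Our exponents are built from the numbers

$$e_k=\binom{N-1}{k-1}d^k(d-1)^{N-k}\quad(1\leqslant k\leqslant N),\qquad e_{N+1}=0 .$$

Put $L_1=\max_k e_k$ and $L_2=\max_k(e_k+e_{k+1})$. By the binomial theorem,

$$L_1\leqslant L_2\leqslant \sum_k e_k=d(2d-1)^{N-1}.$$

None of these numbers depends on $m$.

## Convergence of the algorithm

The following hypotheses are in force in this section and the next.

1. $D\ne\emptyset$, and the $g_i$ are polynomials of degree at most $d$, where $d\geqslant2$.
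2. $f$ is locally Lipschitz.
3. $\{x\in X\mid f(x)\leqslant R\}$ is bounded for every $R$.
4. $\tau_n\to\infty$.

The sequences $t_{in}$ need not be monotone or related to one another. Positive constants $c,C$ may depend on the problem and may change from line to line.

By hypothesis 3, $x_n^*$ exists and $f$ is bounded below on $X$. Evaluation at a solution gives $F_n^*\leqslant f_0+m$. Hence $\{x_n^*\}$ and $\Sigma(n,x_n^*)$ are bounded, and $\psi(x_n^*)\geqslant-C/\tau_n$. Therefore

$$\text{every cluster point of }\{x_n^*\}\text{ lies in }D.\tag{1}$$

The first two lemmas concern the quotient $G=\psi/q^M$ in either of two cases:

- (a) $M=0$ and $q=1$, where we set $\ell=L_1$;
- (b) $M>0$ and $q$ is a real polynomial of degree at most $d$, where we set $\ell=L_2$.

It is essential that $\ell$ does not depend on $M$.

We use the two-homogeneous Bézout theorem (Morgan and Sommese, 1987). Consider $n_1+n_2$ polynomial equations in two groups of $n_1$ and $n_2$ complex unknowns, the $i$th having degrees at most $(a_i,b_i)$ in the two groups. The number of isolated solutions is at most the coefficient of $U^{n_1}V^{n_2}$ in $\prod(a_iU+b_iV)$.

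**Lemma 1:**

Write $x=(y,z)$, where $y\in E^j$ is a chosen set of coordinates, $z\in E^r$ and $j+r=N$. There are a null set $\mathcal N\subset E^j$, empty if $j=0$, and a finite family $\mathcal P$ of complex polynomials $P(y,\sigma)$ with the following properties.

(i) Each $P(y,0)$ is a non-zero polynomial of degree at most $\ell$.

(ii) Let $y\notin\mathcal N$, and let $B\subset E^r$ be a non-empty compact set on which $\psi(y,\cdot)$ and $q(y,\cdot)$ are positive. Suppose that all maximisers of $G(y,\cdot)$ on $B$ are interior to $B$. Then one of them satisfies $P(y,\psi(y,z))=0$ for some $P\in\mathcal P$.

**Proof:**

*Perturbation.* For $\epsilon=(\epsilon_0,\dots,\epsilon_m,\eta)\in E^{m+1}\times E^r$, put

$$g_i^\epsilon=g_i+\epsilon_i+\eta\cdot z,\qquad q^\epsilon=q+\epsilon_0,$$

and form $\psi^\epsilon$ and $G^\epsilon$ from these. Let $z$ be a local maximiser of $G^\epsilon(y,\cdot)$ at which $\sigma=\psi^\epsilon$ and $q^\epsilon$ are positive. Then zero is a convex combination of the gradients of the active functions $g_i^\epsilon/(q^\epsilon)^M$. By Carathéodory's theorem there are a set $I$ of $k\leqslant r+1$ indices and numbers $\lambda_i$, $i\in I$, with sum $1$, such that

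$$g_i^\epsilon=\sigma\ \ (i\in I),\qquad \sum_{i\in I}\lambda_i\nabla_zg_i^\epsilon=\mu\nabla_zq,\qquad \mu q^\epsilon=M\sigma.\tag{2}$$

In case (b), $\mu\ne0$. In case (a), we set $\mu=0$ and omit the last equation. Let $Z_I(\epsilon)$ be the set of complex solutions $(y,z,\sigma,\lambda,\mu)$ of (2) under these conventions, with $\sum\lambda_i=1$.

*Dimension.* In case (b), equations (2) can be solved successively for the parameters:

$$\eta=\mu\nabla_zq-\sum\lambda_i\nabla_zg_i,\qquad \epsilon_i=\sigma-g_i-\eta\cdot z,\qquad \epsilon_0=M\sigma/\mu-q .$$

So $Z_I(\epsilon)$ is a fibre of a regular map from an irreducible variety of dimension $N+k+1$ to $\mathbb C^{r+k+1}$. In case (a), both dimensions are smaller by one. Consequently, for $\epsilon$ outside a proper algebraic set, every $Z_I(\epsilon)$ is empty or has pure dimension $j$.

*Degree.* Fix such an $\epsilon$, and project $Z_I(\epsilon)$ to the space $\mathbb C^{j+1}$ of pairs $(y,\sigma)$. The image lies in $H\cup W$, where

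- $H$ is a hypersurface, possibly empty;
- $W$ is an algebraic set of dimension less than $j$;
- each point of $H\setminus W$ has a finite, non-empty set of preimages.

A general line misses $W$ and meets $H$ in $\deg H$ points. Restrict (2) to this line, with affine parameter $\theta$, and eliminate one $\lambda_i$. The result is a square system with at least $\deg H$ isolated solutions.

Group the unknowns as $(\theta,z)$ and the remaining multipliers. In case (a), the Bézout bound is the coefficient of $U^{r+1}V^{k-1}$ in $(dU)^k((d-1)U+V)^r$, namely

$$e_k(r)=\binom r{k-1}d^k(d-1)^{r-k+1}.$$

In case (b), it is the coefficient of $U^{r+1}V^k$ in $(dU)^k((d-1)U+V)^r(dU+V)$, namely $e_k(r)+e_{k+1}(r)$, where $e_{r+2}(r)=0$. If $j\geqslant1$, then $r\leqslant N-1$, and so $\deg H\leqslant\ell$. If $j=0$, we need only the fact that the bound is independent of $\epsilon$.

*Passage to the limit.* Choose real parameters $\epsilon^\nu\to0$ outside the exceptional algebraic set. Let $P_{I\nu}$ be a reduced equation of the corresponding $H$, scaled so that its coefficient vector has norm $1$. It is constant if $H$ is empty. After passing to a subsequence, $P_{I\nu}\to P_I\neq0$ for every $I$.

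Let $\mathcal N$ consist of the real $y$ lying in the projection of one of the countably many sets $W$. It is a null set, and it is empty if $j=0$.

Take $y$ and $B$ as in (ii), and let $z_\nu$ maximise $G^{\epsilon^\nu}(y,\cdot)$ on $B$. By uniform convergence, a subsequence tends to a maximiser $z$ of $G(y,\cdot)$. Since $z$ is interior to $B$, so is $z_\nu$ for large $\nu$ in this subsequence. Thus (2) holds at $z_\nu$, and we may suppose that $I$ is fixed. As $y\notin\mathcal N$, we have $P_{I\nu}(y,\psi^{\epsilon^\nu}(y,z_\nu))=0$. In the limit, $P_I(y,\psi(y,z))=0$.

Finally, divide each $P_I$ by the highest power of $\sigma$ that divides it. This secures (i), and it preserves (ii) because $\psi(y,z)>0$. ∎

The next lemma moves a point deep into $\Omega$ without decreasing $G$.

**Lemma 2:**

For each $R$ there is a $c>0$, depending also on $q$ and $M$, with the following property. Let $a\in\Omega$, $|a|\leqslant R$ and $0<\rho\leqslant1$. Suppose that $q>0$ at all points of $\overline\Omega$ within distance $\rho$ of $a$. Then there is a point $b$ with

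$$|b-a|\leqslant\rho,\qquad G(b)\geqslant G(a),\qquad \psi(b)\geqslant c\rho^\ell .$$

**Proof:**

*Choice of a cube.* Apply Lemma 1 to every choice of the coordinates $y$. Regard the finitely many polynomials $P(y,0)$ as polynomials $p(x)$ on $E^N$. The highest-degree part of $\xi\mapsto p(a+\rho\xi)$ is $\rho^{\deg p}$ times that of $p$. Its coefficient vector therefore has norm at least $c\rho^\ell$, uniformly in $a$.

For every $\zeta>0$ there is a $c_\zeta>0$ such that any polynomial of degree at most $\ell$ and norm $1$ has modulus at least $c_\zeta$ on $[-1,1]^N$, outside a set of measure at most $\zeta$. Otherwise a limit of such polynomials would vanish on a set of positive measure.

Take $\zeta$ so small that $2^N\zeta$ times the number of polynomials $p$ is less than $1$. Then we can choose $\xi\in(-1,0)^N$ so that, at every vertex of the cube

$$Q=a+\rho(\xi+[0,1]^N),$$

all the $p$ have modulus at least $c\rho^\ell$ and each group of coordinates $y$ avoids its null set $\mathcal N$. This cube contains $a$ and lies within distance $\rho$ of it.

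*Choice of a face.* The set

$$S=\{x\in Q\cap\overline\Omega\mid G(x)\geqslant G(a)\}$$

is compact and contains $a$. It lies in $\Omega$, since $G(a)>0$. Let $\Phi$ be a closed face of $Q$ of least dimension that meets $S$, the cube itself being counted as a face. Then $S\cap\Phi$ lies in the relative interior of $\Phi$.

Choose a compact neighbourhood $B$ of $S\cap\Phi$ in that relative interior, on which $\psi$ and $q$ are positive. Every maximiser of $G$ on $B$ belongs to $S\cap\Phi$, and so is interior to $B$ relative to $\Phi$.

Let $y$ be the coordinates that are constant on $\Phi$. They are coordinates of a vertex. Lemma 1 supplies $b\in S\cap\Phi$ and $P$ with $P(y,\psi(b))=0$. Since $y$ and $\psi(b)$ are bounded in terms of $R$,

$$c\rho^\ell\leqslant|P(y,0)|=|P(y,0)-P(y,\psi(b))|\leqslant C\psi(b).\qquad∎$$

When $Y\ne\emptyset$, define for small $s>0$ the cost of tightening the constraints,

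$$v(s)=\min\{f(x)-f_0\mid\psi(x)\geqslant s\}.$$

This function is non-negative and non-decreasing. Evaluating $F_n$ at a point that attains $v(s)$ gives

$$F_n^*-f_0\leqslant v(s)+m\exp[-\tau_ns].\tag{3}$$

**Lemma 3:**

If $Y\neq\emptyset$, then $v(s)\leqslant Cs^{1/L_1}$ for small $s>0$.

**Proof:**

Fix $x^*\in Y$. For $0<\rho\leqslant1$, choose $a\in\Omega$ within $\rho$ of $x^*$. Case (a) of Lemma 2 gives a point $b$ within $2\rho$ of $x^*$ with $\psi(b)\geqslant c\rho^{L_1}$. By hypothesis 2, $v(c\rho^{L_1})\leqslant f(b)-f_0\leqslant C\rho$. ∎

**Theorem 1:**

Under hypotheses 1 to 4, $F_n^*\to f_0$ if and only if $Y\ne\emptyset$. In that case $\operatorname{dist}(x_n^*,Y)\to0$. For all large $n$, the point $x_n^*$ is strictly feasible, it is an unconstrained local minimiser of $F_n$, and

$$0\leqslant f(x_n^*)-f_0<F_n^*-f_0\leqslant C\delta_n^{1/L_1}.$$

**Proof:**

Suppose that $F_n^*\to f_0$. By (1), $\liminf f(x_n^*)\geqslant f_0$. Hence $f(x_n^*)\to f_0$ and $\Sigma(n,x_n^*)\to0$. Once $\Sigma(n,x_n^*)<1$, the point $x_n^*$ lies in the open set $\Omega\subset X$, so it is an unconstrained local minimiser. Every cluster point belongs to $Y$. Thus $Y\ne\emptyset$ and $\operatorname{dist}(x_n^*,Y)\to0$.

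Conversely, let $Y\neq\emptyset$. Lemma 3 and (3), with $s=\delta_n$, give

$$F_n^*-f_0\leqslant C\delta_n^{1/L_1}+m/\tau_n\leqslant C\delta_n^{1/L_1}.$$

Also $\liminf F_n^*\geqslant f_0$ by (1). So $F_n^*\to f_0$, and the first paragraph applies. ∎

To estimate the minimisers themselves we add one hypothesis.

5. $f$ is a polynomial of degree at most $d$.

Suppose that $Y\ne\emptyset$, and put

$$\omega(h)=\max\{\operatorname{dist}(x,Y)\mid x\in\overline\Omega,\ f(x)\leqslant f_0+h\}.$$

By compactness, $\omega(h)\to0$ as $h\to0$. The functions $v$ and $\omega$ are semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic function on an interval $(0,s_0)$ either vanishes near $0$ or is asymptotic there to a non-zero constant times a rational power of its argument. (For these facts see Bochnak, Coste and Roy, 1998.) Thus, unless the function in question vanishes near $0$,

$$v(s)\sim As^\alpha,\qquad \omega(h)\sim A'h^\gamma,\tag{4}$$

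with $A,A'>0$ and with $\alpha,\gamma$ positive rationals. Lemma 3 gives $\alpha\geqslant1/L_1$.

**Lemma 4:**

If both relations (4) hold, then $\alpha\gamma\geqslant1/L_2$.

**Proof:**

For small $h>0$, let $a_h$ maximise $\psi$ on the compact set

$$\{x\in\overline\Omega\mid f(x)\leqslant f_0+2h,\ \operatorname{dist}(x,Y)\geqslant\omega(h)/2\}.$$

This set contains all points of $\Omega$ sufficiently close to a point attaining $\omega(h)$. So $\psi(a_h)$ is positive, and it is a semialgebraic function of $h$. Hence there is a $\beta>0$ with $\psi(a_h)\geqslant h^\beta$ for all small $h$.

Fix $M>0$, and take $q=f-f_0$ and $\rho=\omega(h)/4$. No point of $Y$ is within $\rho$ of $a_h$, so $q>0$ at all points of $\overline\Omega$ within that distance. The points $a_h$ are bounded. Case (b) of Lemma 2 therefore gives bounded points $b_h$ with

$$\psi(b_h)\geqslant c_M\,h^{\gamma L_2}\qquad\text{and}\qquad G(b_h)\geqslant G(a_h).$$

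The second inequality yields

$$q(b_h)\leqslant q(a_h)\left(\frac{\psi(b_h)}{\psi(a_h)}\right)^{1/M}\leqslant C_M\,h^{1-\beta/M}.$$

Consequently

$$v(c_Mh^{\gamma L_2})\leqslant C_Mh^{1-\beta/M}.$$

Letting $h\to0$ gives $\alpha\gamma L_2\geqslant1-\beta/M$. Neither $\beta$ nor $L_2$ depends on $M$, so we may let $M\to\infty$. ∎

**Theorem 2:**

Under hypotheses 1 to 5, if $Y\ne\emptyset$, then for all large $n$

$$\operatorname{dist}(x_n^*,Y)\leqslant C\delta_n^{1/L_2}.$$

**Proof:**

By Theorem 1, $\operatorname{dist}(x_n^*,Y)\leqslant\omega(F_n^*-f_0)$ for large $n$. If $\omega$ vanishes near $0$, there is nothing more to prove. Otherwise, (3) with $s=\delta_n/\gamma$ gives

$$\operatorname{dist}(x_n^*,Y)\leqslant C\left[v(\delta_n/\gamma)+m\tau_n^{-1/\gamma}\right]^\gamma\leqslant C\,v(\delta_n/\gamma)^\gamma+C/\tau_n .$$

The first term on the right is zero if $v$ vanishes near $0$. Otherwise it is at most $C\delta_n^{\alpha\gamma}$, and Lemma 4 applies. ∎

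**Corollary:**

Under hypotheses 1 to 5, suppose that Problem G has a unique solution $x^*$ and that $x^*\in\overline\Omega$. Then $|x_n^*-x^*|\leqslant C\delta_n^{1/L_2}$ for all large $n$.

**Proof:**

Here $Y=\{x^*\}$. ∎

## Order of convergence

The customary choice $T_{in}=K^nT_{i0}$, with $K>1$, reduces to a single parameter when each $g_i$ is replaced by $|T_{i0}|g_i$. This changes neither the degrees nor the sets $D$, $\Omega$ and $Y$. With a single parameter the error can be found asymptotically, and the logarithm in $\delta_n$ turns out to be necessary.

**Theorem 3:**

Assume hypotheses 1 to 5, $Y\neq\emptyset$, and $t_{in}=\tau_n$ for all $i$.

(i) If $Y$ meets $\Omega$, then $F_n^*-f_0\leqslant m\exp[-c\tau_n]$.

(ii) Otherwise, with $A$ and $\alpha\geqslant1/L_1$ as in (4),

$$F_n^*-f_0\ \sim\ f(x_n^*)-f_0\ \sim\ A(\alpha\delta_n)^\alpha .$$

If moreover $\tau_n=K^n$, then $(F_{n+1}^*-f_0)/(F_n^*-f_0)\to K^{-\alpha}$.

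**Proof:**

In case (i), $v(c)=0$ for some $c>0$, and (3) applies.

In case (ii), $v(s)>0$ for all small $s>0$, so the first relation in (4) holds. Taking $s=\alpha\delta_n$ in (3) gives

$$F_n^*-f_0\leqslant v(\alpha\delta_n)+m\tau_n^{-\alpha}=(1+o(1))A(\alpha\delta_n)^\alpha .$$

For large $n$ we have $f(x_n^*)\geqslant f_0$, and so $\exp[-\tau_n\psi(x_n^*)]\leqslant F_n^*-f_0$. Taking logarithms gives $\psi(x_n^*)\geqslant(1-o(1))\alpha\delta_n$. Since $v$ is non-decreasing,

$$f(x_n^*)-f_0\geqslant v\big((1-o(1))\alpha\delta_n\big)=(1-o(1))A(\alpha\delta_n)^\alpha .$$

Finally, $\delta_{n+1}/\delta_n\to1/K$ when $\tau_n=K^n$. ∎

Allran and Johnsen found the constant $1/K$ for the penalty term in regular problems. Theorem 3 shows that, without regularity, the error still converges with order one in case (ii), but with constant $K^{-\alpha}$.

## The case of no interior

If $\Omega$ is empty, the minima cannot tend to $f_0$, but the minimisers may still approach the solutions. In this section we replace hypotheses 1 to 5 by the following:

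- the $g_i$ are finite concave functions on $E^N$, and $D\ne\emptyset$;
- $f$ is continuous with bounded level sets on $X=E^N$;
- $\tau_n\to\infty$.

Statement (1) remains valid, with the same proof. For a positive vector $w$, put

$$\kappa(w)=\inf_{c>0,\ y\in E^N}\ \sum_i\exp[-cw_ig_i(y)].$$

Let $\Lambda(w)$ be the set of probability vectors $\lambda$ such that $\sum\lambda_iw_ig_i\leqslant0$ throughout $E^N$. The next lemma is a form of the duality of geometric programming (Duffin, Peterson and Zener, 1967).

**Lemma 5:**

$\kappa(w)=\max\{\prod\lambda_i^{-\lambda_i}\mid\lambda\in\Lambda(w)\}$, where $0^0=1$ and the maximum of the empty set is $0$.

**Proof:**

Let $\Gamma$ be the set of $u\in E^m$ for which there are $c>0$ and $y$ with $u_i\leqslant cw_ig_i(y)$ for all $i$. It is a convex cone containing $0$, and $\kappa(w)=\inf_\Gamma\sum\exp[-u_i]$. Now

$$\log\sum\exp[-u_i]=\max_\lambda\left(-\sum\lambda_i\log\lambda_i-\lambda\cdot u\right),$$

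the maximum being over the compact set of probability vectors. The bracket is continuous, concave in $\lambda$ and affine in $u$, so the minimax theorem allows the infimum and maximum to be exchanged. It remains to note that $\sup_\Gamma\lambda\cdot u$ is $0$ for $\lambda\in\Lambda(w)$ and $+\infty$ otherwise. ∎

**Theorem 4:**

(i) If $t_{in}/\tau_n\to w_i<\infty$ for each $i$, then $F_n^*\to f_0+\kappa(w)$.

(ii) If the ratios $t_{in}/\tau_n$ are bounded, then $f(x_n^*)\to f_0$ and the distance from $x_n^*$ to the solution set tends to $0$.

(iii) For any given parameters with $\tau_n\to\infty$ and unbounded ratios, there is a feasible program in two variables, with concave constraints and $f=x_1^2+x_2^2$, for which both conclusions of (ii) fail.

**Proof:**

Write $w_{in}=t_{in}/\tau_n$ and $w_n=(w_{in})$, and suppose that $w_n\to w$. Clearly $\Sigma(n,x)\geqslant\kappa(w_n)$ for all $x$. If $\lambda\in\Lambda(w)$, the probability vectors proportional to $(\lambda_iw_i/w_{in})$ belong to $\Lambda(w_n)$ and tend to $\lambda$. By Lemma 5, $\liminf\kappa(w_n)\geqslant\kappa(w)$.

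Next fix a solution $x^*$, a point $y$ and a number $c>0$. For $\tau_n>c$, concavity shows that the point

$$y_n=x^*+(c/\tau_n)(y-x^*)$$

satisfies $t_{in}g_i(y_n)\geqslant cw_{in}g_i(y)$. Evaluate $F_n$ at $y_n$, let $n\to\infty$, and take the infimum over $c$ and $y$. This gives $\limsup F_n^*\leqslant f_0+\kappa(w)$.

The two estimates together give $\limsup f(x_n^*)\leqslant f_0$. By (1), every cluster point of $\{x_n^*\}$ is a solution and $f(x_n^*)\to f_0$. Part (i) follows. Part (ii) follows by passing to subsequences on which $w_n$ converges.

For (iii), renumber the constraints and choose a subsequence $n_k$ such that $p_k=t_{1n_k}$ increases and $\theta_k=t_{1n_k}/t_{2n_k}$ satisfies $\sum_{j>k}\theta_j=o(\theta_k)$. Put

$$g_1=x_1,\qquad g_2=-\sum_j\theta_j\max(0,\ x_1-x_2/p_j),\qquad g_i=1\ \ (i>2).$$

These functions are finite and concave. The origin is feasible, so it is the unique solution. Keeping only the $k$th term of $g_2$ gives

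$$\Sigma(n_k,x)\geqslant\exp[-p_kx_1]+\exp[p_kx_1-x_2]\geqslant2\exp[-x_2/2].$$

If $x_n^*\to0$, it would follow that $\liminf F_{n_k}^*\geqslant2$.

However, at $x=(1/(2p_k),\,1/2)$ the terms with $j\leqslant k$ vanish, and

$$0\leqslant-t_{2n_k}g_2(x)\leqslant\frac1{2\theta_k}\sum_{j>k}\theta_j\to0 .$$

The values of $F_{n_k}$ at these points tend to $\tfrac14+e^{-1/2}+1<2$. So $x_n^*$ does not tend to $0$, and $f(x_n^*)$ does not tend to $f_0$. ∎

## Convergence behaviour in two $N$-variable problems

We return to polynomial programs, with $X=D$ and $t_{in}=\tau_n$. Both examples adapt the classical chain of powers (see Kollár, 1999).

First minimise $f=x_1$ subject to

$$x_k\geqslant0\ \ (k\leqslant N),\qquad x_k^d-x_{k+1}\geqslant0\ \ (k<N),\qquad x_N^d\geqslant0 .$$

Hypotheses 1 to 5 hold, and the origin is the only solution. If $\psi(x)\geqslant s$, then $x_N\geqslant s^{1/d}$ and $x_k\geqslant x_{k+1}^{1/d}$, so $x_1\geqslant s^{1/d^N}$. Conversely, for small $s$ the point defined by

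$$x_N=s^{1/d},\qquad x_k=(x_{k+1}+s)^{1/d}$$

has $\psi\geqslant s$ and $x_1\sim s^{1/d^N}$. Thus $Y=\{0\}$, $A=1$ and $\alpha=d^{-N}$. Theorem 3 gives

$$\operatorname{dist}(x_n^*,Y)\ \geqslant\ f(x_n^*)\ \sim\ F_n^*\ \sim\ (d^{-N}\delta_n)^{1/d^N}.$$

Hence neither $L_1$ in Theorem 1 nor $L_2$ in Theorem 2 can be replaced by a number below $d^N$.

Next minimise $f=x_N^d$ subject to $x_1\geqslant0$ and $x_{k+1}-x_k^d\geqslant0$ for $k<N$. Here $D=\overline\Omega$ and $Y=\{0\}$. On $D$ we have $0\leqslant x_k\leqslant f^{1/d^{N-k+1}}$, with equality along the curve $x_{k+1}=x_k^d$. So $\gamma=d^{-N}$. The two examples show that $\alpha$ and $\gamma$ can each equal $d^{-N}$, which is why Theorem 2 needs the joint estimate of Lemma 4.

Since $L_1\leqslant L_2\leqslant\binom N{\lfloor N/2\rfloor}d^N$, the exponents in Theorems 1 and 2 have the best possible order in $d$ for each fixed $N$. For $N\leqslant2$ we have $L_1=d^N$, so the exponent in Theorem 1 is exact. We have not determined the best factor depending on $N$ in general.
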